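# The Limits of Linear Martingale Rules for Reachability in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based analysis of probabilistic programs relies on *linear* proof rules: finitely many non-strict linear inequalities between unknown functions and their one-step expectations. We ask whether some linear rule, with any number of auxiliary functions, improves on those compared by Takisaka, Oyabu, Urabe and Hasuo. We prove three results about rules that are sound on all countable Markov chains. If a rule proves almost-sure reachability, then a fixed affine combination of its functions is a ranking supermartingale. If a rule proves lower bounds and is inductive, meaning that a positive bound does not decrease in expectation, then γ-scaled submartingales from the same template come arbitrarily close to its bounds. Finally, no linear rule proves almost-sure termination of the symmetric random walk, even with pathwise constraints such as bounded differences.

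## 1 Introduction

Martingale-based methods estimate reachability probabilities by exhibiting functions that satisfy local inequalities. To automate such a method, one draws the functions from a *template*, for instance polynomials of a fixed degree at each program location. When the inequalities are linear in the unknown functions, the search becomes a linear or semidefinite program.

Takisaka, Oyabu, Urabe and Hasuo [1] tabulate four methods. Three constrain only expectations: additive ranking supermartingales (ARnkSupM) [3], γ-scaled submartingales (γ-SclSubM) [2], and nonnegative repulsing supermartingales (NNRepSupM). The fourth, from [4], also bounds the change along each transition.

They do not claim that their table is exhaustive, and γ-scaling in particular looks like one device among many. A submartingale underapproximates a greatest fixed point, reachability is a least fixed point, and a factor γ < 1 makes the two coincide. Other rules close this gap with one or two auxiliary functions [5, 6].

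This suggests a question: *can some other linear rule prove more from the same template?* For non-probabilistic loops it can, since nested ranking functions prove more than a single affine ranking function [12]. Table 1 shows that the probabilistic situation is different.

**Table 1.** What a sound linear rule reduces to, within the same template.

| Goal | Further hypothesis | Reduces to | Section |
|---|---|---|---|
| $\mathbb P(\text{reach }C)\le{?}$ | a bound below 1 does not increase in expectation | NNRepSupM | §3 |
| $\mathbb P(\text{reach }C)\ge{?}$ | a positive bound does not decrease in expectation | γ-SclSubM, with arbitrarily small loss | §4 |
| $\mathbb P(\text{reach }C)=1$ throughout the invariant | none | ARnkSupM | §5 |

The first row is an easy observation. The contributions are the following.

- We characterize the sound inductive linear rules for lower bounds (Thm. 4.1). No such rule beats γ-scaling on any program with any template.
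- We characterize all sound linear rules for almost-sure reachability (Thm. 5.1). Each one contains a ranking supermartingale, and so proves a finite expected reaching time.
- Linear constraints on individual transitions do allow infinite expected times. Even so, a rule of this kind that accepts the symmetric random walk also accepts a deterministic non-terminating system (Thm. 6.2).

We define linear rules in §2 and prove these results in §3–6. In §7 we show that the hypotheses are needed. Related work is in §8, and §9 concludes. Appendix A proves the proposition on linear loops that we use.

## 2 Preliminaries

A *polyhedron* is the solution set of finitely many non-strict linear inequalities with real coefficients. We write $\mu[\eta]$ for $\int\eta\,d\mu$.

### 2.1 Systems and Martingales

A *system* consists of a measurable space $I$ of configurations, a measurable target $C\subseteq I$, and a nonempty set $\Delta(c)$ of distributions on $I$ for each $c\notin C$. A probabilistic control flow graph (pCFG) with a pure invariant $I$, as in [1], is a system: $\Delta(c)$ has one element for each nondeterministic choice.

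A *Markov chain* is a system with $I$ countable and each $\Delta(c)$ a singleton. For a chain, $T$ denotes the time of the first visit to $C$, and $\mathbb P^{\rm reach}(c)=\mathbb P_c(T<\infty)$.

**Definition 2.1 ([1]).** Let $\zeta:I\to\mathbb R$ be measurable. Below, $c$ ranges over $I\setminus C$ and $\mu$ over $\Delta(c)$. The function $\zeta$ is

- a *U-ARnkSupM* if $\zeta\ge0$ and $\zeta(c)\ge1+\mu[\zeta]$;
- an *L-γ-SclSubM*, for $\gamma\in(0,1)$, if $\zeta\le1$ and $\zeta(c)\le\gamma\mu[\zeta]$;
- a *U-NNRepSupM* if $\zeta\ge0$, $\zeta\ge1$ on $C$, and $\zeta(c)\ge\mu[\zeta]$.

Under every scheduler, the first bounds the expected reaching time from above. The other two bound the reachability probability from below and from above, respectively.

For an L-γ-SclSubM on a chain, $\gamma^{t\wedge T}\max\{\zeta(c_{t\wedge T}),0\}$ is a bounded submartingale. Hence, with $\gamma^\infty=0$,
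$$\zeta(c)\le\mathbb E_c[\gamma^T].\tag{1}$$

### 2.2 Linear Proof Rules

**Definition 2.2 (linear rule).** A *linear rule* is a pair of polyhedra $J\subseteq\mathbb R^k$ and $R\subseteq\mathbb R^k\times\mathbb R^k$. A *certificate* on a system is a measurable $\eta=(\eta_1,\dots,\eta_k):I\to\mathbb R^k$ such that

1. $\eta(c)\in J$ for $c\in C$, and
2. $\eta$ is $\mu$-integrable and $(\eta(c),\mu[\eta])\in R$, for $c\notin C$ and $\mu\in\Delta(c)$.

The rule is *sound for underapproximation* if $\eta_1\le\mathbb P^{\rm reach}$ for every certificate on every Markov chain. It is *sound for overapproximation* if the reverse inequality always holds. It is *sound for almost-sure reachability* if $\mathbb P^{\rm reach}\equiv1$ on every chain that has a certificate.

A rule for underapproximation is *inductive* if $(y,m)\in R$ and $y_1>0$ imply $m_1\ge y_1$. It is *nontrivial* if some $(y,m)\in R$ has $y_1>0$.

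A method with scalar parameters, such as γ, is treated as one rule for each value of the parameters.

**Example 2.3.** The three notions of Def. 2.1 are linear rules, and L-γ-SclSubM is inductive. The following rule for a bound $v$ and an auxiliary function $w$ is also inductive (cf. [6]):
$$v\le1,\qquad w\ge0,\qquad v(c)\le\mu[v],\qquad w(c)\ge v(c)+\mu[w].\tag{2}$$
It is sound, because $v-\delta w$ is an L-γ-SclSubM with $\gamma=1/(1+\delta)$ for each $\delta>0$. The basic three-function rule of [5], specialized to reachability, is linear and inductive too.

**Lemma 2.4.** *Let $\eta$ be a certificate on a system, and let $c\in I$. Then $\eta$ restricts to a certificate on a finitely branching Markov chain, with states $I'\subseteq I$, target $C\cap I'$, and $c\in I'$.*

*Proof.* The mean of an integrable $\mathbb R^k$-valued function lies in the convex hull of its range. At each non-target configuration, pick one distribution and replace it by a finitely supported one with the same mean of $\eta$. Keep the configurations reachable from $c$. ∎

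**Lemma 2.5.** *Let $K\subseteq\mathbb R^2$ be convex and contain a pair $(a,a')$ with $a>0$. Suppose that $a'\ge a$ for all such pairs. Then there is $\theta\ge0$ with $a'\ge(1+\theta)a$ throughout $K$.*

*Proof.* The convex set $\{(a,a'-a):(a,a')\in K\}$ misses the open quadrant $(0,\infty)\times(-\infty,0)$. Separation gives $p,q\ge0$, not both zero, with $q(a'-a)\ge pa$ on $K$. A pair with $a>0$ forces $q>0$. Take $\theta=p/q$. ∎

### 2.3 Linear Loops

A *loop* is a polyhedral cone of pairs $(Y,Y')\in\mathbb R^n\times\mathbb R^n$, which we call *steps*. A *run* is an infinite sequence $(Y_t)_{t\ge0}$ whose consecutive pairs are steps, and a *path* is a finite one. Tails, sums and nonnegative multiples of runs are runs.

A sequence is *elementary* if it is a finite sum of terms $\lambda^tp(t)$, with $\lambda\ge1$ real and $p$ a polynomial.

**Proposition 2.6.** *Let $f$ be a linear functional that is bounded along each run of a loop. Then one of the following holds.*

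*(a) Along some elementary run, $f$ is a positive constant.*

*(b) There are $\gamma_0<1$ and linear functionals $\ell_\gamma$ $(\gamma_0<\gamma<1)$, converging as $\gamma\uparrow1$, such that*
$$\ell_\gamma(Y)\ge f(Y)+\gamma\,\ell_\gamma(Y')\ \text{ for each step},\qquad \ell_\gamma(Y_0)\ge\sum_{t\ge0}\gamma^tf(Y_t)\ \text{ for each run}.$$

This is close to recent results on loop termination [13, 14]; see §8. Appendix A gives a complete proof of the form stated here.

## 3 Nonnegative Repulsing Supermartingales (NNRepSupM)

For overapproximation, convexity already settles the question.

**Proposition 3.1.** *Let a linear rule be sound for overapproximation, and suppose that $(y,m)\in R$ and $y_1<1$ imply $m_1\le y_1$. For every certificate $\eta$ on every system, either $\eta_1\ge1$ everywhere or $\eta_1$ is a U-NNRepSupM.*

*Proof.* By Lem. 2.4 and soundness, $\eta_1\ge0$ everywhere and $\eta_1\ge1$ on $C$. Suppose that $a=\inf\eta_1<1$. Lem. 2.5 gives $\theta\ge0$ with $1-m_1\ge(1+\theta)(1-y_1)$ on $R$. Letting $\eta_1(c)$ tend to $a$ gives $1-a\ge(1+\theta)(1-a)$. So $\theta=0$, and $m_1\le y_1$ on $R$. ∎

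## 4 γ-Scaled Submartingales (γ-SclSubM)

For underapproximation, the submartingale inequality alone is unsound and needs side conditions. The main theorem says that linear side conditions always amount to γ-scaling.

**Theorem 4.1.** *A nontrivial inductive linear rule is sound for underapproximation if and only if one of the following holds.*

*(i) There is $\gamma\in(0,1)$ such that $\eta_1$ is an L-γ-SclSubM for every certificate $\eta$ on every system.*

*(ii) There are $\gamma_0<1$ and affine maps $r_\gamma:\mathbb R^k\to\mathbb R$ $(\gamma_0<\gamma<1)$, converging as $\gamma\uparrow1$, such that*
$$\zeta_\gamma=\eta_1-(1-\gamma)\,r_\gamma\circ\eta$$
*is an L-γ-SclSubM for every certificate $\eta$ on every system.*

The maps $r_\gamma$ depend only on the rule. The difficulty is the bound $\zeta_\gamma\le1$, which need not follow from the inequalities at a single configuration (Example 4.5).

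### 4.1 The Mean Loop

In this subsection the rule is sound for underapproximation and satisfies $m_1\ge y_1$ on all of $R$. By Lem. 2.4, every certificate has $\eta_1\le1$. We may therefore include $y_1\le1$ among the inequalities defining $J$ and $R$, and $m_1\ge y_1$ among those defining $R$. This does not change the certificates.

For $Y=(s,y)\in\mathbb R^{1+k}$, put $s(Y)=s$ and $v(Y)=y_1$. If $J=\{y:Fy\ge e\}$, let
$$\hat J=\{(s,y):s\ge0,\ Fy\ge se\}.$$
Homogenize $R$ in the same way, obtaining a cone $\hat R$ of pairs $((s,y),(s,m))$.

The *mean loop* has a step $(Y,Y')$ whenever
$$Y=Z+W,\qquad Z\in\hat J,\qquad(W,Y')\in\hat R$$
for some $Z,W$. It is a loop, since projections of polyhedral cones are polyhedral. A step *absorbs* if it has such a decomposition with $s(Z)>0$. The sum of an absorbing step and any other step absorbs.

Every decomposition satisfies
$$0\le s(Y')=s(Y)-s(Z),\qquad v(Y')\ge v(W)\ge v(Y)-s(Z),\qquad v(Y)\le s(Y).\tag{3}$$
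So $s$ and $s-v$ are nonnegative and nonincreasing along each run. In particular, $v$ is bounded along each run.

Given a certificate and a configuration $c$, start the chain of Lem. 2.4 at $c$. Then
$$Y_t=\mathbb E_c\big[(1,\eta(c_t))\,;\,T\ge t\big]$$
is a run, with $Z$ and $W$ the contributions of $T=t$ and $T>t$. We call it a *mean run*. It starts at $(1,\eta(c))$.

Other runs need not come from a chain, because $Z$ can be nonzero while $s(Z)=0$. The next lemma deals with this.

**Lemma 4.2.** *There is a polyhedral cone $U\subseteq\mathbb R^{1+k}$ such that every mean run stays in $U$, and $v$ is not a positive constant along any run that stays in $U$.*

*Proof.* **Case 1: for each $n$, some run $Y^{(n)}$ absorbs at time $n$.** We take $U=\mathbb R^{1+k}$.

Choose $a_n>0$ with $a_n\|Y^{(n)}_t\|\le2^{-n}$ for all $t\le n$. Then $Q=\sum_na_nY^{(n)}$ converges at each time. The loop is closed, so $Q$ is a run that absorbs at all times.

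Suppose that a run $P$ has $v\equiv2\kappa>0$. For small $\varepsilon>0$, the run $Y=P+\varepsilon Q$ has $v\ge\kappa$ and absorbs at all times. Choose decompositions $Y_t=Z_t+W_t$ with $s(Z_t)>0$. Note that $s(W_t)=s(Y_{t+1})\ge\kappa$.

Build a chain with non-target states $n_t$ and target states $e_t$, and set
$$(1,\eta(n_t))=W_t/s(W_t),\qquad(1,\eta(e_t))=Z_t/s(Z_t).$$
From $n_t$, move to $n_{t+1}$ with probability $s(W_{t+1})/s(W_t)$, and otherwise to $e_{t+1}$. The expected next value of $(1,\eta)$ is $Y_{t+1}/s(W_t)$. Hence $\eta$ is a certificate.

Let $s_\infty=\lim s(Y_t)\ge\kappa$. Then $s(Z_t)\to0$, and (3) gives
$$\mathbb P^{\rm reach}(n_t)=1-\frac{s_\infty}{s(W_t)}\to0,\qquad \eta_1(n_t)\ge\frac{\kappa-s(Z_t)}{s(W_t)}\to\frac{\kappa}{s_\infty}>0.$$
This contradicts soundness.

**Case 2: there is a time at which no run absorbs.** Tails of runs are runs, so no run absorbs at any later time either.

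Let $V_t$ be the convex cone of values that runs take at time $t$. These cones decrease with $t$, so the subspaces $V_t-V_t$ eventually equal a fixed subspace $L$. Choose $N$ such that, for all $t\ge N$, we have $V_t-V_t=L$ and no run absorbs at time $t$. Define the polyhedral cone
$$U=\{Y_0:\text{there is a path }Y_0,\dots,Y_N\text{ with }Y_N\in L\text{ and }v(Y_N)\le0\}.$$

The chain underlying a mean run has $\mathbb P_c(N\le T<\infty)=0$. So every state that contributes to $Y_{t+N}$ has reachability probability 0, and hence $\eta_1\le0$ there. Thus $v(Y_{t+N})\le0$. Also $Y_{t+N}\in L$, so $Y_t\in U$.

Now suppose that a run $P$ stays in $U$ and that $v$ is a positive constant along it. Follow $P$ until time $N$, and then follow a path witnessing $P_N\in U$. This gives a path $Y_0,\dots,Y_{2N}$ with $v(Y_N)>0\ge v(Y_{2N})$. By (3), it absorbs at some time $t\ge N$.

Since $Y_{2N}\in L$, there are runs $Q,Q'$ with $Y_{2N}+Q_{2N}=Q'_{2N}$. Follow $Y+Q$ until time $2N$, and $Q'$ afterwards. This run absorbs at time $t\ge N$, a contradiction. ∎

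### 4.2 Proof of Theorem 4.1 and Consequences

*Proof of Thm. 4.1.* Both (i) and (ii) imply soundness by (1), letting $\gamma\uparrow1$ in the second case.

Conversely, let the rule be sound. Lem. 2.4 gives $\eta_1\le1$ for every certificate, and Lem. 2.5 gives $m_1\ge(1+\theta)y_1$ on $R$. If $\theta>0$, then (i) holds with $\gamma=1/(1+\theta)$.

If $\theta=0$, restrict the mean loop to steps $(Y,Y')$ with $Y\in U$, and apply Prop. 2.6 with $f=v$. Lem. 4.2 excludes (a). Take the functionals from (b) and put $r_\gamma(y)=\ell_\gamma(1,y)$.

Let $c\in I$. A mean run from $c$ is a run of the restricted loop. Since $s\ge0$ and $s-v$ is nonincreasing, it satisfies $v(Y_t)\ge\eta_1(c)-1$. Hence
$$(1-\gamma)\,r_\gamma(\eta(c))\ge\eta_1(c)-1,$$
which says that $\zeta_\gamma(c)\le1$.

Let $c\notin C$ and $\mu\in\Delta(c)$. The pair $((1,\eta(c)),(1,\mu[\eta]))$ is a step of the restricted loop, so $r_\gamma(\eta(c))\ge\eta_1(c)+\gamma r_\gamma(\mu[\eta])$. Together with $\mu[\eta_1]\ge\eta_1(c)$, this gives
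$$\gamma\mu[\zeta_\gamma]\ge\gamma\eta_1(c)-(1-\gamma)\big(r_\gamma(\eta(c))-\eta_1(c)\big)=\zeta_\gamma(c).\qquad∎$$

A *template* is a vector space of functions on $I$ that contains the constants.

**Corollary 4.3 (optimality).** *Let a sound inductive linear rule have a certificate $\eta$ whose components lie in a template $\mathcal T$. For every $c\notin C$,*
$$\eta_1(c)\le\sup\{\zeta(c):\zeta\in\mathcal T\text{ is an L-}\gamma\text{-SclSubM for some }\gamma\}.$$

*Proof.* If $\eta_1(c)\le0$, take $\zeta=0$. Otherwise Thm. 4.1 applies. In case (i) take $\zeta=\eta_1$. In case (ii) we have $\zeta_\gamma\in\mathcal T$ and $\zeta_\gamma(c)\to\eta_1(c)$. ∎

**Corollary 4.4 (exact bounds).** *On a Markov chain, some sound inductive linear rule has a certificate with $\eta_1=\mathbb P^{\rm reach}$ if and only if $\mathbb E_c[T;T<\infty]<\infty$ for all $c$.*

*Proof.* If these expectations are finite, then $v=\mathbb P^{\rm reach}$ and $w(c)=\mathbb E_c[T;T<\infty]$ satisfy (2).

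For the converse, it suffices to consider $c\notin C$ with $\mathbb P^{\rm reach}(c)>0$. Since $T\ge1$, inequality (1) excludes case (i). In case (ii) it gives
$$\mathbb E_c\Big[\frac{1-\gamma^T}{1-\gamma}\,;\,T<\infty\Big]\le r_\gamma(\eta(c)).$$
Let $\gamma\uparrow1$ and use monotone convergence. ∎

**Example 4.5.** Consider a rule for functions $(v,p,q)$. It requires $v\le1$ and $q\ge0$ everywhere, $p=0$ on $C$, and
$$\mu[v]\ge v,\qquad\mu[p]\ge p+v,\qquad\mu[q]\le q-p\qquad\text{off }C.$$
For $\gamma=1/(1+\delta)$, the function $\zeta=v+\delta p-\delta^2q$ satisfies $\zeta\le\gamma\mu[\zeta]$ by direct calculation.

To see that $\zeta\le1$, we must look ahead. Following a mean run for $n$ steps gives $q\ge np-\binom n2(1-v)$. Averaging over $n$ with weights $(1-\gamma)\gamma^n$ gives $\delta^2q\ge\delta p-(1-v)$, as required.

## 5 Additive Ranking Supermartingales (ARnkSupM)

For almost-sure reachability we need no inductiveness hypothesis. We also make no sign or monotonicity assumption on the functions.

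**Theorem 5.1.** *A linear rule is sound for almost-sure reachability if and only if there is an affine map $r:\mathbb R^k\to\mathbb R$ such that $r\circ\eta$ is a U-ARnkSupM for every certificate $\eta$ on every system.*

*Proof.* Sufficiency is the soundness of U-ARnkSupM. For necessity, we may assume that some system with a certificate has a non-target configuration; otherwise $r=0$ works.

Add a new first component, constrained to equal 1 in $J$ and in both arguments of $R$. The new rule is nontrivial, inductive and sound for underapproximation. Case (i) of Thm. 4.1 would give $1\le\gamma$, so (ii) holds.

Thus $1-(1-\gamma)r_\gamma\circ\eta$ is an L-γ-SclSubM, where we regard $r_\gamma$ as an affine map of the original components. Equivalently,
$$r_\gamma\circ\eta\ge0,\qquad r_\gamma(\eta(c))\ge1+\gamma\,r_\gamma(\mu[\eta])\quad(c\notin C,\ \mu\in\Delta(c)).$$
Take $r=\lim_{\gamma\uparrow1}r_\gamma$. ∎

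**Corollary 5.2.** *For a given system, if a template contains no U-ARnkSupM, then no linear rule that is sound for almost-sure reachability has a certificate with components in that template.* ∎

## 6 Rules with Bounded Differences

The repulsing supermartingales of [4] require $|\eta(c')-\eta(c)|\le\kappa$ for each successor $c'$. Such constraints are also suitable for template-based synthesis, so we now allow them.

**Definition 6.1.** An *extended linear rule* replaces $R$ by a polyhedron $R'\subseteq(\mathbb R^k)^3$. Certificates must satisfy $(\eta(c),\mu[\eta],\eta(c'))\in R'$ for $\mu$-almost every $c'$. Soundness is defined as before.

Thm. 5.1 fails for extended rules (Example 7.3). Nevertheless, they cannot handle the almost surely terminating program in Fig. 1.

```
l0:  while x >= 1 do
l1:    if prob(1/2) then
l2:      x := x + 1
       else
l3:      x := x - 1
       fi
     od
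l4:
```

**Fig. 1.** The symmetric random walk. Initially $x=1$, and the target is location $l_4$.

**Theorem 6.2.** *Suppose that an extended linear rule has a certificate on the pCFG of Fig. 1, with any pure invariant. Then it has a certificate on the chain $0\to1\to2\to\cdots$ with empty target.*

*Proof.* Let $R=\{(y,m):(y,m,m)\in R'\}$. It suffices to find an infinite sequence whose consecutive pairs lie in $R$.

Put $h_j(x)=\eta(l_j,x)$ and $h=(h_0,\dots,h_3)$. Averaging over successors shows that the four pairs
$$(h_0(x),h_1(x)),\quad\Big(h_1(x),\tfrac{h_2(x)+h_3(x)}2\Big),\quad(h_2(x),h_0(x+1)),\quad(h_3(x),h_0(x-1))\tag{4}$$
lie in $R$ for all integers $x\ge2$.

*Step 1: make $h$ elementary.* After homogenization, (4) defines a loop with steps
$$(s,h(x-1),h(x))\to(s,h(x),h(x+1)).$$
Here the program variable $x$ plays the role of time. The loop has a run with $s\equiv1$. For $f=s$, alternative (b) of Prop. 2.6 would give $\ell_\gamma(Y_0)\ge1/(1-\gamma)$, contradicting convergence. So (a) holds, and we may assume that $h$ is elementary. Extend $h$ to $\mathbb Z$ by its formula.

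*Step 2: reflect.* Evaluate a defining inequality of $R$ at one of the pairs (4). Its slack is an elementary function $\sigma$ on $\mathbb Z$, nonnegative for $x\ge2$. We claim that every large $x_0$ satisfies
$$\sigma(x_0+u)+\sigma(x_0-u)\ge0\qquad\text{for all }u\in\mathbb N.\tag{5}$$
If $\sigma$ is a polynomial, all its Taylor coefficients at a large $x_0$ are nonnegative, and (5) follows.

Otherwise $\sigma$ tends to $+\infty$ exponentially fast. All its bases are at least 1, so $\sigma(x)\ge-K(1+|x|)^d$ on $\mathbb Z$ for some $K,d\ge0$. For large $x_0$ we also have $\sigma(x)\ge K(1+x)^d$ whenever $x\ge x_0$. Since $|x_0-u|\le x_0+u$, inequality (5) follows again.

*Step 3: average.* Fix an $x_0$ that works for the finitely many slacks. Let $S_t$ be a sum of $t$ independent fair signs, and put $\bar h_j(t)=\mathbb E\,h_j(x_0+S_t)$. By (5) and symmetry, $\mathbb E\,\sigma(x_0+S_t)\ge0$ for each slack. So the expectations of the pairs (4) at $x=x_0+S_t$ lie in $R$.

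Put $g=(\bar h_2+\bar h_3)/2$. Averaging the last two pairs, we obtain
$$(\bar h_0(t),\bar h_1(t)),\quad(\bar h_1(t),g(t)),\quad(g(t),\bar h_0(t+1))\in R.$$
The required sequence is $\bar h_0(0),\bar h_1(0),g(0),\bar h_0(1),\dots$. ∎

**Corollary 6.3 (incompleteness).** *No extended linear rule that is sound for almost-sure reachability has a certificate for Fig. 1. No extended linear rule that is sound for underapproximation, inductive or not, has one with $\eta_1\equiv1$.*

*Proof.* Apply Thm. 6.2. For the second claim, first add the constraint $y_1=1$. ∎

## 7 Necessity of the Hypotheses

**Example 7.1 (inductiveness).** Require $\eta_1,\eta_2\le1$ everywhere, and $\mu[\eta_1]\ge2\eta_2$ and $\mu[\eta_2]\ge2\eta_1$ off $C$. This rule is sound, because $\max\{\eta_1,\eta_2\}$ is an L-½-SclSubM.

Take $I=[-1,1]$, $C=\{|x|>1/2\}$ and the update $x:=-2x$. The certificate $(x,-x)$ gives the bound $1/2$ at $x=1/2$.

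Now let $a+bx$ be an L-γ-SclSubM. The condition at $x=0$ gives $a\le0$. If $a+b/2>0$, then $b>0$, and the condition at $x=1/2$ gives $a+b/2\le\gamma(a-b)<0$, a contradiction. So Cor. 4.3 fails without inductiveness.

The next two examples use a standard criterion (cf. [9]). Suppose that $\varphi\ge0$ decreases in expectation by at least $g(\varphi)$ off $C$, where $g$ is positive and nonincreasing. Almost surely, $\varphi(c_{t\wedge T})$ is bounded and $\sum_{t<T}g(\varphi(c_t))$ is finite. Hence $T<\infty$ almost surely.

**Example 7.2 (polyhedrality).** The conditions $\eta\ge0$ and $\mu[\eta]\le\eta-(1+\eta)^{-3}$ form a sound rule that is convex but not polyhedral. On the symmetric walk on $\mathbb N$ with target $\{0\}$, the function $2\sqrt x$ is a certificate, since
$$2\sqrt x-\sqrt{x+1}-\sqrt{x-1}\ \ge\ \tfrac14x^{-3/2}\ \ge\ (1+2\sqrt x)^{-3}.$$
The expected reaching time is infinite, so Thm. 5.1 does not extend to convex rules.

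**Example 7.3 (successor constraints).** Off $C$, require $\eta(c)\ge1$, $\mu[\eta]\le\eta(c)-1$ and $\eta(c')\ge-\eta(c)$. Impose nothing on $C$.

For $y>0$ and $y'\ge-y$, we have $\sqrt{\max\{y',0\}}\le(y'+y)/(2\sqrt y)$. So $\varphi=\sqrt{\max\{\eta,0\}}$ decreases in expectation by at least $1/(2\varphi)$, and this extended rule is sound.

Let a chain move from $n\ge1$ to $n+1$ with probability $\frac{2n-1}{2n+1}$, and otherwise to the target state $-n$. The mean successor is $n-1$, so $\eta(n)=n$ is a certificate. However, $\mathbb P_1(T>t)=1/(2t+1)$, so no U-ARnkSupM exists.

## 8 Related Work

Ranking supermartingales for programs are due to Chakarov and Sankaranarayanan [3]. Scaled submartingales come from [2], and [1] added nondeterminism and template-based synthesis.

The closest work on lower bounds is that of Kura, Unno and Tsukada [5]. They use γ-scaling to show that their method is complete up to an arbitrarily small error. They also observe that it cannot prove probability 1 for the symmetric walk. Cor. 6.3 shows that every linear rule has this limitation.

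Discounted conditions and conditions with an auxiliary function are compared in [6, 7]. Polynomial certificates of sufficiently high degree are obtained in [8] under regularity assumptions. These results concern particular rules, and their converse theorems do not keep a prescribed template. Thm. 4.1 ranges over all inductive linear rules and preserves the template. We know of no earlier result of this form.

Several rules prove almost-sure termination without a finite expected time [9, 10, 11]. They use conditions on the probability of progress, or lexicographic disjunctions. Thm. 5.1 shows that some departure from linear expectation constraints is unavoidable.

Prop. 2.6 belongs to the theory of linear-constraint loops. In [13] it is proved that every non-terminating real loop has an exponential-polynomial run. In [14, Cor. 10] it is proved that, for homogeneous loops, a run with divergent slack sums yields a run with those slacks at least 1 at all times. We claim no novelty for these consequences of Prop. 2.6. Our proof uses linear programming over a field of rational functions, due to Jeroslow [15], and a variant of Pringsheim's classical argument on power series with nonnegative coefficients.

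## 9 Conclusions and Future Work

Among linear rules, ARnkSupM is optimal for almost-sure reachability. Among inductive linear rules, γ-SclSubM is optimal for lower bounds, up to an arbitrarily small loss. Both statements hold for every template.

We have not classified non-inductive quantitative rules, extended rules, or rules whose inequalities depend on the program location. Example 7.2 suggests a further direction: convex rules that are not polyhedral can prove more while keeping the set of certificates convex.

## References

1. T. Takisaka, Y. Oyabu, N. Urabe, I. Hasuo. Ranking and repulsing supermartingales for reachability in probabilistic programs. ATVA 2018. arXiv:1805.10749.
2. N. Urabe, M. Hara, I. Hasuo. Categorical liveness checking by corecursive algebras. LICS 2017.
3. A. Chakarov, S. Sankaranarayanan. Probabilistic program analysis with martingales. CAV 2013.
4. K. Chatterjee, P. Novotný, Đ. Žikelić. Stochastic invariants for probabilistic termination. POPL 2017.
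5. S. Kura, H. Unno, T. Tsukada. Supermartingales for unique fixed points: a unified approach to lower bound verification. PLDI 2026. arXiv:2504.04132.
6. B. Xue, C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318.
7. Comparative analysis of barrier-like function methods for reach-avoid verification in stochastic discrete-time systems. arXiv:2512.05348.
8. B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973.
9. A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018.
10. R. Majumdar, V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. POPL 2025.
11. S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales. POPL 2018.
12. A. M. Ben-Amram, S. Genaim. On multiphase-linear ranking functions. CAV 2017.
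13. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.
14. The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692.
15. R. G. Jeroslow. Asymptotic linear programming. Operations Research 21, 1973.

## A Proof of Proposition 2.6

Write the loop as $AY+BY'\ge0$, with rows indexed by $i$. The *slack* of a sequence $(Y_t)$ is $\sigma(t)=AY_t+BY_{t+1}$.

A hat denotes a formal generating series, as in $\hat Y(z)=\sum_tY_tz^t$. With $M(z)=zA+B$, we have
$$z\hat\sigma(z)=M(z)\hat Y(z)-BY_0.\tag{6}$$
A subscript $H$ restricts a matrix or vector to a set $H$ of rows.

The *rate* of a real sequence $(a_t)$ is $\max\{1,\limsup|a_t|^{1/t}\}$. Let $\beta_i$ be the supremum of the rate of $\sigma_i$ over all runs. Let $\alpha_i$ be the same supremum over elementary runs. Thus $1\le\alpha_i\le\beta_i\le\infty$. The main step is to prove that $\alpha_i=\beta_i$.

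We use two standard facts, both valid over every ordered field. One is linear programming duality. The other is Stiemke's alternative: for a matrix $M$, either $uM=0$ for a strictly positive row vector $u$, or $MX$ is nonnegative and nonzero for some $X$.

### A.1 Repair and Duality

**Lemma A.1.** *Let $P_t=\lambda^tp(t)$, with $1\le\lambda<\infty$ and $p$ a polynomial. Suppose that the slack of $P$ is eventually nonnegative in each row with $\alpha_i\le\lambda$. Then there is an elementary run $Q$ such that, for each $\varepsilon>0$, some tail of $P+\varepsilon Q$ is a run.*

*Proof.* A nonzero scalar elementary sequence is asymptotic to $at^d\nu^t$ with $a\ne0$, where $\nu$ is its rate. For each $i$ with $\alpha_i>\lambda$, choose an elementary run whose $i$-th slack has rate above $\lambda$. Let $Q$ be their sum. In these rows, the slack of $\varepsilon Q$ eventually dominates that of $P$. In the other rows, both slacks are eventually nonnegative. ∎

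**Lemma A.2.** *Let $1\le\lambda<\infty$, $\rho=1/\lambda$ and $H=\{i:\alpha_i\le\lambda\}$. Assume that $\beta_i\le\lambda$ for $i\in H$. Let $g(Y,Y')=aY+bY'$ be a linear functional such that $g_t=g(Y_t,Y_{t+1})$ has rate at most $\lambda$ on each run. Then one of the following holds.*

*(a) Some $P$ as in Lem. A.1 has $g(P_t,P_{t+1})=\lambda^tq(t)$, where the polynomial $q$ has a positive leading coefficient.*

*(b) There are $z_0<\rho$ and linear functionals $\ell_z$ $(z_0<z<\rho)$, converging as $z\uparrow\rho$, such that $\ell_z(Y)\ge g(Y,Y')+z\ell_z(Y')$ for each step and $\ell_z(Y_0)\ge\hat g(z)$ for each run.*

*Proof.* Order the field $\mathbb R(z)$ by the sign just to the left of $\rho$. Over this field, consider the linear program
$$\text{maximize }(za+b)X\quad\text{subject to}\quad M_HX\ge-\mathbf 1.$$
The point $X=0$ is feasible.

Suppose that some feasible $X$ has an objective tending to $+\infty$ as $z\uparrow\rho$. The principal part of $X$ at $\rho$ is the generating series of a sequence $P_t=\lambda^tp(t)$, and $X-\hat P$ is bounded near $\rho$.

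By (6), the generating series of the slacks of $P$ in $H$ are bounded below as $z\uparrow\rho$. Each slack is $\lambda^t$ times a polynomial. A negative leading coefficient would send its series to $-\infty$, so these slacks are eventually nonnegative. Likewise, the series of $g(P_t,P_{t+1})$ tends to $+\infty$. This gives (a).

Otherwise the program has an optimum, which is nonnegative and bounded as $z\uparrow\rho$. Duality gives a row vector $u\ge0$ over $\mathbb R(z)$ such that
$$uM_H=-(za+b),$$
with $u\mathbf 1$ equal to the optimum. So $u(z)$ is bounded and, being rational, converges as $z\uparrow\rho$. Define
$$\ell_z=a+u(z)A_H=-\frac{b+u(z)B_H}{z}.$$
For each step, and for $z$ in a fixed interval to the left of $\rho$,
$$\ell_z(Y)-g(Y,Y')-z\ell_z(Y')=u(z)(A_HY+B_HY')\ge0.$$

For each run, (6) and the corresponding identity for $g$ give
$$\hat g+u\hat\sigma_H=\ell_z(Y_0)$$
as formal Laurent series. The series $\hat g$ and $\hat\sigma_H$ converge for $|z|<\rho$. After clearing denominators, the identity therefore holds as one between functions. Since $u(z)\hat\sigma_H(z)\ge0$ on our interval, (b) follows. ∎

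### A.2 Extending the Radius of Convergence

**Lemma A.3.** *Let $\rho\ge0$, and let $u_1,\dots,u_m$ be polynomials that are positive just to the right of $\rho$. There is $\rho'>\rho$ with the following property. If power series $\phi_i$ have nonnegative coefficients, converge at $\rho$, and $\sum_iu_i\phi_i$ is a polynomial, then they all converge at $\rho'$.*

*Proof.* Put $\xi=z-\rho$, and write $u_i(z)=\xi^{e_i}\tilde u_i(\xi)$ with $\tilde u_i(0)>0$. Let $\phi_i=\sum_t\phi_{it}z^t$ and $p=\sum_iu_i\phi_i$. Define the Taylor coefficients
$$\tau_{ij}=\sum_{t\ge j}\phi_{it}\binom tj\rho^{t-j}\in[0,\infty]\qquad(j\ge0),$$
and put $\tau_{ij}=0$ for $j<0$. We first show that they are finite and that, formally in $\xi$,
$$\sum_i\xi^{e_i}\tilde u_i(\xi)\sum_{j\ge0}\tau_{ij}\xi^j=p(\rho+\xi).\tag{7}$$

This is immediate for $\rho=0$, so let $\rho>0$. For an integer $j$ such that all $\tau_{ih}$ with $h<j$ are finite, set
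$$D_{ij}(z)=\xi^{-j}\Big(\phi_i(z)-\sum_{0\le h<j}\tau_{ih}\xi^h\Big)\qquad(0\le z<\rho).$$
Then $D_{ij}(z)\to\tau_{ij}$ as $z\uparrow\rho$. For $j<0$, this holds because $\phi_i(\rho)$ is finite. For $j\ge0$, the monomial $z^t$ contributes the complete homogeneous symmetric polynomial of degree $t-j$ in $z$ and $j$ copies of $\rho$. That polynomial increases to $\binom tj\rho^{t-j}$, so monotone convergence applies.

We use induction on $n\ge0$. Suppose that $\tau_{ij}$ is finite whenever $j+e_i<n$. The function
$$\Phi=\sum_i\tilde u_iD_{i,n-e_i}=\xi^{-n}\Big(p-\sum_i\xi^{e_i}\tilde u_i\sum_{0\le h<n-e_i}\tau_{ih}\xi^h\Big)$$
is rational. For $j=n-e_i$, we have $\xi D_{ij}=D_{i,j-1}-\tau_{i,j-1}\to0$. So $\xi\Phi\to0$, and $\Phi$ has no pole at $\rho$.

Its limit $\sum_i\tilde u_i(0)\tau_{i,n-e_i}$ is therefore finite, which completes the induction. The absence of a pole also proves (7) modulo $\xi^n$, for every $n$.

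Now write $\tilde u_i=\sum_h\tilde u_{ih}\xi^h$. Choose $\varepsilon>0$ such that $\sum_{h\ge1}|\tilde u_{ih}|\varepsilon^h<\tilde u_{i0}$ for all $i$. Then each series $\tilde u_i(\xi)/(1-\xi/\varepsilon)$ has positive coefficients.

Divide (7) by $1-\xi/\varepsilon$. All summands on the left now have nonnegative coefficients. Hence $\tilde u_{i0}\xi^{e_i}\sum_j\tau_{ij}\xi^j$ is bounded coefficientwise by $p(\rho+\xi)/(1-\xi/\varepsilon)$, which converges for $|\xi|<\varepsilon$. By Tonelli's theorem,
$$\phi_i(\rho+\varepsilon/2)=\sum_j\tau_{ij}(\varepsilon/2)^j<\infty.$$
Take $\rho'=\rho+\varepsilon/2$, which does not depend on the $\phi_i$. ∎

### A.3 Conclusion of the Proof

**Lemma A.4.** *We have $\alpha_i=\beta_i$ for every row $i$.*

*Proof.* Suppose not. Put
$$\lambda=\max\{\beta_i:\alpha_i<\beta_i\}\in(1,\infty],\qquad\rho=1/\lambda,\qquad G=\{i:\alpha_i<\lambda\}.$$
Some $i\in G$ has $\beta_i=\lambda$. By maximality, $\alpha_i\le\lambda$ implies $\beta_i\le\lambda$.

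First, $\hat\sigma_i(\rho)$ is finite for each $i\in G$ and each run. This is trivial if $\rho=0$. Otherwise apply Lem. A.2 with $g$ the $i$-th row. Alternative (a) and Lem. A.1 would give $\alpha_i\ge\lambda$. So (b) holds, and it bounds $\hat\sigma_i(z)$ as $z\uparrow\rho$.

Next, order $\mathbb R(z)$ by the sign just to the *right* of $\rho$. Suppose that $M_GX$ is nonnegative and nonzero for some $X$ over this field. Choose a real $z>\rho$ close enough to $\rho$ that these signs hold at $z$ and that $\nu=1/z$ exceeds $\max_{i\in G}\alpha_i$.

Then $G=\{i:\alpha_i\le\nu\}$. The sequence $P_t=\nu^tX(z)$ has slack $\nu^{t+1}M(z)X(z)$, which is nonnegative on $G$ and positive in some row $i\in G$. Lem. A.1 gives $\alpha_i\ge\nu$, a contradiction.

By Stiemke's alternative, and after clearing denominators, there are polynomials $u_i$ $(i\in G)$, positive just to the right of $\rho$, with $uM_G=0$. By (6), each run satisfies
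$$\sum_{i\in G}z\,u_i(z)\hat\sigma_i(z)=-u(z)B_GY_0,$$
and the right-hand side is a polynomial. Lem. A.3 gives $\rho'>\rho$, independent of the run, at which all these $\hat\sigma_i$ converge. Thus $\beta_i\le\max\{1,1/\rho'\}<\lambda$ for all $i\in G$, a contradiction. ∎

*Proof of Prop. 2.6.* By Lem. A.4, we may apply Lem. A.2 with $\lambda=1$ and $g(Y,Y')=f(Y)$. Its alternative (b) is alternative (b) of the proposition.

In its alternative (a), take $Q$ from Lem. A.1. The sequence $f(Q_t)$ is elementary and bounded, hence constant. A tail of $P+Q$ is a run, so the polynomial $f(P_t)$ is bounded too. Its leading coefficient is positive, so it is a positive constant. For small $\varepsilon>0$, a tail of $P+\varepsilon Q$ is then an elementary run along which $f$ is a positive constant. ∎
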